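# The Size Cost of Lossless Finite-State Decompression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lossy finite-state decompressors, lossless finite-state decompressors and lossless finite-state compressors achieve the same optimal ratio on every sequence, provided that their size is unlimited. This paper studies how much size the equivalence costs, where size counts states and output symbols.

Let $\Delta(k,K)$ be the largest amount, over all binary sequences, by which the best ratio of a lossless decompressor of size $K$ exceeds the best ratio of a lossy decompressor of size $k$. We show that
$$\Delta(k,K)=(1+o(1))\frac{\log k}{\log K}$$
whenever $K$ is superpolynomial in $k$ and at most $2^{k^{o(1)}}$. In this range, recoding the output block by block with a lookup table is an asymptotically optimal way to remove information loss. The order of magnitude remains $\log k/\log K$ for $k\le K\le 2^{k^\beta}$, for some constant $\beta>0$. For $K=k^c$ with $c\ge1$ fixed, the gap lies between $1/(c+1)-o(1)$ and $1/c+o(1)$. The same bounds hold with compressors in place of lossless decompressors.

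## 1 Introduction

Does a decompressor gain anything by being allowed to discard information? Doty and Moser [5] raised this question while comparing the difficulty of compression with that of decompression. A finite-state compressor has to be *information lossless* (IL), meaning that its output and final state determine its input. A decompressor need not be, since it does no harm for a string to have several programs.

In the limit of large machines the distinction disappears. Let $\mathrm D^k_{\mathrm{FS}}(x)$ be the length of a shortest input on which some finite-state transducer (FST) of size at most $k$ outputs $x$. Let $\mathrm D^k_{\mathrm{ILFS}}(x)$ be the same quantity for IL transducers, and let $\mathrm C^k_{\mathrm{ILFS}}(x)$ be the length of a shortest output that an IL transducer of size at most $k$ produces on input $x$. For a binary sequence $S$, put
$$
d^k(S)=\liminf_{m\to\infty}\frac{\mathrm D^k_{\mathrm{FS}}(S\upharpoonright m)}m,\quad
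d^k_{\mathrm{IL}}(S)=\liminf_{m\to\infty}\frac{\mathrm D^k_{\mathrm{ILFS}}(S\upharpoonright m)}m,\quad
c^k_{\mathrm{IL}}(S)=\liminf_{m\to\infty}\frac{\mathrm C^k_{\mathrm{ILFS}}(S\upharpoonright m)}m. \tag{1.1}
$$
As $k\to\infty$, all three tend to the finite-state dimension of $S$ [4]. This is the characterization of [5], which was anticipated by Sheinwald, Lempel and Ziv [17]; see also [10].

The limit hides the size of the machines, which is the resource that measures difficulty at the finite-state level. To bring it back, define
$$
\Delta(k,K)=\sup_S\big(d^K_{\mathrm{IL}}(S)-d^k(S)\big),\qquad
\Delta_{\mathrm C}(k,K)=\sup_S\big(c^K_{\mathrm{IL}}(S)-d^k(S)\big).
$$
There is a brute-force way to make both quantities small: cut the sequence into blocks of about $\log K$ bits and store a codeword for every block. This wastes about $\log k$ bits per block, the cost of naming the state of the lossy machine. Two questions arise.

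1. Can information loss be removed more economically than by brute force, for instance with a polynomial increase in size?
2. How much of the cost of replacing a decompressor by a compressor is due to losslessness alone?

Our main result (Theorem 3.11) is that for every $\varepsilon>0$ there is $\beta>0$ such that, for all large $k$ and all $K$ with $k\le K\le 2^{k^\beta}$,
$$
(1-\varepsilon)\frac{\log k}{\log K+\log k}\ \le\ \Delta(k,K)\ \le\ (1+\varepsilon)\frac{\log k}{\log K}. \tag{1.2}
$$
This answers question 1 negatively. At equal sizes, information loss can improve the ratio by $1/2-o(1)$. No polynomial increase in size brings the gap to $o(1)$. For superpolynomial $K\le 2^{k^{o(1)}}$, brute force is optimal even in the leading constant. The bounds (1.2) also hold for $\Delta_{\mathrm C}$ (Theorem 3.12), which answers question 2 in this last range: losslessness accounts for asymptotically all of the worst-case cost. For polynomial $K$ the two sides of (1.2) differ by a constant factor of at most about 2, and we do not determine the constant there.

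The content of (1.2) is the lower bound. A lossless decompressor can be told in advance what it is going to print, so its state is not a function of its past output. It therefore does not suffice to argue that a small machine must forget the past. The decompressor may also print strings that the lossy machine never prints, and it only has to approximate program lengths on long strings. Separations between ambiguous and unambiguous devices that compute exactly the same object therefore do not apply. These include Leung's for automata [11] and that of Find et al. for OR and SUM circuits [7].

Our lossy machine prints strings that satisfy overlapping parity checks. Each check is selected from a linear extractor by a short seed, which the machine reads and does not print. Occasionally a string satisfies a check under two different seeds. We show that a small machine that profits from the check must count such a string about twice as heavily as a string that satisfies it under one seed. A lossless machine that already covers all typical outputs has no room to do so, and hence cannot profit. The argument applies to almost every random output of the lossy machine. It also applies to decompressors that have up to $2^{o(m)}$ programs for each output of length $m$.

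The quantities $\mathrm D^k_{\mathrm{FS}}$ at fixed $k$ underlie finite-state depth [6], and the role of transducer size is also studied in [3]. Theorem 3.10 of [5] states a string-by-string simulation of lossy by lossless decompressors, with no bound on the size; nothing here depends on it. The closest quantitative results that we know concern deterministic algorithms. Gagie [8] gives trade-offs between memory and redundancy for one-pass compressors, measured against empirical entropy. Sharan, Kakade, Liang and Valiant [16] show that a $k$-state hidden Markov source can be predicted with excess log-loss $\varepsilon$ from its last $(\log k)/\varepsilon$ symbols, and that a window of this order is necessary for predictors that see only a window.

The proof uses several existing ideas. The upper bound is the familiar block-coding argument (compare [10, 17, 19]). The extractors are those of Trevisan [18] and Raz, Reingold and Vadhan [14]. Comparing the weight of a rectangle under different numbers of planted witnesses comes from the work of Razborov [15] and Klauck [9] on set disjointness. Our way of cutting a network adapts the method of Mehlhorn [12] and Pippenger [13]. The use of maximal rows is borrowed from the theory of unambiguous automata [2].

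## 2 Preliminaries

### 2.1 Notation

Strings and sequences are binary, and logarithms have base 2. The empty string is $\lambda$, and $S\upharpoonright m$ is the prefix of $S$ of length $m$. We identify $\{0,1\}^m$ with $\mathbb F_2^m$.

A *measure* $\sigma$ on a finite set is a nonnegative function on it. We write $|\sigma|$ for its total mass and $\int f\,d\sigma$ for $\sum_x f(x)\sigma(x)$. Two distributions are *$\epsilon$-close* if their $\ell_1$ distance is at most $2\epsilon$. A distribution has *min-entropy* at least $h$ if no point has probability greater than $2^{-h}$.

### 2.2 Finite-State Compression and Decompression

An FST is a tuple $T=(Q,\delta,\nu,q_0)$, with a finite state set $Q$, a transition function $\delta:Q\times\{0,1\}\to Q$, an output function $\nu:Q\times\{0,1\}\to\{0,1\}^*$, and an initial state $q_0$ from which all states are reachable. A pair $(q,a)$ is an *arrow*. We extend $\delta$ to strings, write $T_q(\pi)$ for the output on input $\pi$ from state $q$, and put $T(\pi)=T_{q_0}(\pi)$.

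If $T(\pi)=x$, then $\pi$ is a *program* for $x$. Let $\mathrm D_T(x)$ be the least length of such a program, or $\infty$ if there is none. The transducer is IL, or an *ILFST*, if $\pi\mapsto(T(\pi),\delta(q_0,\pi))$ is injective.

The *size* of $T$ is $|Q|+\sum_{q,a}|\nu(q,a)|$. Up to renaming states, there are finitely many FSTs of each size. An FST of size $k$ has a transition table of between $k$ and $O(k\log k)$ bits, so (1.2) is unchanged if table length is used instead of size.

Call an FST *weakly lossless* if no two different closed paths at the same state have the same output. The empty path counts as closed, so there is no cycle with output $\lambda$.

**Observation 2.1.** *Every ILFST is weakly lossless. So is every FST in which the number of programs for an output of length $m$ is finite and at most $2^{o(m)}$.*

*Proof.* Two different closed paths at one state with the same output give two inputs with the same output and final state. This proves the first claim. For the second, a cycle with output $\lambda$ gives some string infinitely many programs. If there is no such cycle, neither of the two closed paths is a prefix of the other. Their $j$-fold concatenations then give $2^j$ programs for one string of length $O(j)$. ∎

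### 2.3 Linear Extractors

We use Trevisan's extractor [18], in its strong form and with the weak designs of Raz, Reingold and Vadhan [14]. For a fixed seed it outputs selected coordinates of a codeword. It is therefore linear when the code is, as is the case for the Reed–Solomon code concatenated with the Hadamard code.

**Theorem 2.2** ([14, 18]). *There is a constant $c_0$ with the following property. For integers $N\ge b\ge1$ and reals $2\le\rho\le N$ and $0<\epsilon<1/2$, there are an integer $d\le c_0\log^2(N/\epsilon)/\log\rho$ and linear maps $E_1,\dots,E_{2^d}:\mathbb F_2^N\to\mathbb F_2^b$ such that $(i,E_iz)$ is $\epsilon$-close to uniform whenever $i$ is uniform, $z$ is independent of $i$, and $z$ has min-entropy at least $\rho b+d+c_0\log(N/\epsilon)$.*

## 3 Information Loss and the Size of Decompressors

### 3.1 Block Codes

We begin with a standard coding lemma, keeping track of size.

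**Lemma 3.1.** *Let $(Q,\delta,q_0)$ be a deterministic automaton and let $t\ge1$. For each $q\in Q$, let $p_q:\{0,1\}^t\to(0,1]$ have sum at most 1. For a string $x$, let $w_1,w_2,\dots$ be its consecutive complete blocks of length $t$, and let $s_i$ be the state of the automaton just before $w_i$. There are ILFSTs $U$ and $C$ of size $O(|Q|\,t\,2^t)$ such that, for all $x$,*
$$
\max\{\mathrm D_U(x),|C(x)|\}\le\sum_i\Big(\log\frac1{p_{s_i}(w_i)}+2\Big)+t+2 .
$$

*Proof.* Put $p_q(w)=0$ for $|w|<t$. The numbers $(p_q(w)+2^{-t-1})/2$, for $|w|\le t$, have sum at most 1. So for each $q$ there is a prefix code on these strings with lengths at most $\min\{\log(1/p_q(w))+2,\ t+2\}$. Contract the nodes with one child, so that each code tree is full.

The compressor $C$ stores $q$ and the unfinished block, and prints the codeword of each block when it is complete. It is IL and has the required size.

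The decompressor $U$ stores $q$ and an internal node of the code tree of $q$. On reaching a leaf $w$, it prints $w$. If $|w|=t$, it moves to the root of the tree of $\delta(q,w)$; otherwise it moves to a state *stop*. From *stop*, on input $a$, it prints $1a$ and moves to a state *sink*. In *sink* it prints $0a$ on input $a$ and stays there.

If the final state is not *sink*, the output determines all completed codewords, and the state supplies the rest of the input. If it is *sink*, read the output in pairs from the right, up to the first pair that begins with 1. This recovers the input read after reaching *stop*, and reduces to the previous case. Hence $U$ is IL. The bounds on size and length follow from the construction. ∎

The next lemma is the brute-force bound.

**Lemma 3.2.** *Let $K$ be sufficiently large and $t=\lfloor\log K-2\log\log K\rfloor$. For all $k$ and $x$,*
$$
\max\{\mathrm D^K_{\mathrm{ILFS}}(x),\mathrm C^K_{\mathrm{ILFS}}(x)\}\le \mathrm D^k_{\mathrm{FS}}(x)+\frac{\log k+\log(t+1)+2}{t}\,|x|+t+2 .
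$$

*Proof.* Let $T$ have size at most $k$. There are at most $k$ positions in the output strings of its arrows. For $w\in\{0,1\}^t$, consider the least number of further input bits on which $T$, started at one of these positions, prints a string beginning with $w$. Let $r(w)$ be the minimum of this number and $t$. At most $k2^j$ blocks have $r(w)=j$, so the numbers $p(w)=2^{-r(w)}/(k(t+1))$ have sum at most 1.

Suppose that $T(\pi)=x$. Charge to each block $w_i$ the arrows after the one that prints its first symbol, up to and including the one that prints its last symbol. No input bit is charged twice, so $\sum_i r(w_i)\le|\pi|$. Now apply Lemma 3.1 with one state. The resulting size $O(t2^t)$ is at most $K$. ∎

Any compressor can be matched closely by a slightly larger lossless decompressor. Lower bounds for lossless decompressors will therefore pass to compressors.

**Lemma 3.3.** *For all $K,t\ge1$ there is $K'=O(Kt2^t)$ such that $d^{K'}_{\mathrm{IL}}(S)\le c^K_{\mathrm{IL}}(S)+3/t$ for all $S$.*

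*Proof.* Let $C$ be an ILFST of size at most $K$, and put
$$
h(q)=\sum_{j\ge0}2^{-j}\sum_{|w|=jt}2^{-|C_q(w)|}.
$$
From the state $q$, each output arises from at most $K$ inputs. An input of length $jt$ has an output of length at most $jtK$. The inner sum is thus at most $K(jtK+1)$, and $1\le h(q)<\infty$.

For $|w|=t$, let $p_q(w)=2^{-|C_q(w)|-1}h(\delta(q,w))/h(q)$. These numbers have sum $(h(q)-1)/h(q)$. In the bound of Lemma 3.1 the terms involving $h$ telescope, which gives $\mathrm D_U(x)\le|C(x)|+3|x|/t+O(1)$, with a constant independent of $x$. There are finitely many $C$, so the lemma follows. ∎

### 3.2 A Decompressor with Hidden Parity Checks

The following parameters stay fixed through §3.4. Let $u\ge2$ be an integer. Let $\beta_0>0$ be sufficiently small and the integer $b$ sufficiently large, both depending only on $u$. Let $L$ and $K$ be positive integers with
$$
L\le2^{\beta_0b},\qquad \log K\le\big(L-u-8\sqrt L\big)\,b. \tag{3.1}
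$$
In particular, $L>u$ and $L>64$. Put
$$
M=2^b,\qquad N=(L-1)b,\qquad n=(u+1)Lb,\qquad \eta=n^{-2}.
$$

Apply Theorem 2.2 with $\rho=\sqrt L$ and $\epsilon=\eta^2/4$ to obtain linear maps $E_1,\dots,E_R$, where $R=2^d$. We call their indices *seeds*. We have $d=O(\log^2n/\log L)=O(\log L+\log^2b)$. By the choice of $\beta_0$ and $b$, we may therefore assume that
$$
(nR)^{2u^2}\le M, \tag{3.2}
$$
and that the conclusion of Theorem 2.2 holds for min-entropy $2\sqrt L\,b$. Note that (3.2) gives $1/M\le\eta^4$.

From now on, a *block* is a string $x$ of $n$ bits, divided into *words* $x_0,\dots,x_{(u+1)L-1}\in\mathbb F_2^b$. The set of *checks* is
$$
J=\{j:0\le j<uL,\ \ j\bmod L<u\},\qquad |J|=u^2 .
$$
The *window* of check $j$ is $z_j(x)=(x_{j+1},\dots,x_{j+L-1})\in\mathbb F_2^N$. For a seed $i$, define the linear map
$$
H_{j,i}(x)=x_j+E_iz_j(x)+x_{j+L}.
$$
We say that $x$ *satisfies check $j$ with seed $i$* if $H_{j,i}(x)=0$.

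Let $I\subseteq J$, and choose a seed for each check in $I$. The blocks that satisfy all these checks form a *solution space* for $I$. Each check determines its last word from earlier words, so a solution space has $2^n/M^{|I|}$ elements. Let $\mu_I$ be the distribution obtained by choosing the seeds uniformly and independently, and then choosing a uniform solution. Explicitly,
$$
\mu_I(x)=2^{-n}\prod_{j\in I}\varphi_j(x),\qquad \varphi_j(x)=\frac MR\,\#\{i:H_{j,i}(x)=0\}. \tag{3.3}
$$
Thus $\mu_\emptyset$ is uniform. Write $\mu=\mu_J$. The hard sequence will consist of independent blocks with distribution $\mu$.

**Lemma 3.4.** *If $x$ is uniform on a solution space for any $I\subseteq J$, then $z_j(x)$ is uniform for every $j\in J$.*

*Proof.* Assign arbitrary values to $x_j,\dots,x_{j+L-1}$. Moving to the right, each check $j'\ge j$ in $I$ can be satisfied by the choice of its last word. Moving to the left, each check $j'<j$ in $I$ can be satisfied by the choice of its first word. So the linear map $z_j$ is onto when restricted to the solution space. ∎

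Check $j$ is *open* during words $j$ through $j+L$. At most $u+1$ checks are open at any time. Hence a machine that scans a block and stores the seeds, together with the running sum of each open check, has at most
$$
W=R^{u^2}M^{u+1}
$$
possible memory contents at each position. By (3.2),
$$
2n^3W\le M^{u+2}. \tag{3.4}
$$

**Lemma 3.5.** *There is an FST $T$ of size at most $M^{u+2}$ such that every concatenation $S$ of blocks in the support of $\mu$ satisfies*
$$
\limsup_{m\to\infty}\frac{\mathrm D_T(S\upharpoonright m)}m\le1-\frac{(u^2-1)b}n .
$$

*Proof.* At the start of a block, $T$ reads a flag bit. If the flag is 1, it copies the remaining input; we use this for the last, incomplete block. If the flag is 0, it reads and stores $u^2$ seeds. It then prints a block, keeping track of its position and of the running sums. For a word $x_{j+L}$ with $j\in J$, it reads one dummy bit and prints the word that satisfies check $j$. It copies every other word from the input.

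There are at most $(n+4)W$ states, and each arrow prints at most $b$ bits, so (3.4) gives the bound on size. By (3.2), a complete block takes $n-u^2b+u^2(d+1)+1\le n-(u^2-1)b$ input bits. ∎

### 3.3 Networks and Planted Checks

A *network* is a finite directed acyclic graph with a source and a sink, in which every vertex has a level in $\{0,\dots,n\}$. The source has level 0 and the sink has level $n$. Each edge has a nonnegative weight, and either has label $\lambda$ and stays within a level, or has a bit as its label and goes up one level. The network *computes* the function whose value at a block $x$ is the sum, over all paths from source to sink with label $x$, of the product of the edge weights.

We will show that a function with values in $[0,1]$, computed by a small network and equal to 1 on the support of $\mu$, is close to 1 on most blocks. The checks are removed one at a time. Until Lemma 3.9, fix $j\in J$, and abbreviate $H_i=H_{j,i}$, $z=z_j$ and $\varphi=\varphi_j$.

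Let $\Omega=\{1,\dots,R\}\times\mathbb F_2^b$. For a measure $\sigma$ on blocks and $\omega=(i,w)\in\Omega$, let $\sigma^\omega$ be the restriction of $\sigma$ to $\{x:H_i(x)=w\}$. Let $\alpha(\sigma)$ be the largest mass that $\sigma$ gives to a single value of the window $z$. Put $G=M^{2\sqrt L+2}$, and call $\sigma$ *spread* if $|\sigma|\ge G\alpha(\sigma)$.

Call seeds $i$ and $i'$ *compatible* if $E_i-E_{i'}$ is onto. This relation is symmetric. Just as $\varphi$ plants the check with one seed, the function
$$
\psi(x)=\Big(\frac MR\Big)^2\#\{(i,i')\text{ compatible}:H_i(x)=H_{i'}(x)=0\}
$$
plants it with two.

**Lemma 3.6.**

1. *If $\sigma$ is spread, then $(1-\eta)|\sigma|\le M|\sigma^\omega|\le(1+\eta)|\sigma|$ for all but an $\eta$ fraction of $\omega\in\Omega$.*
2. *Each seed is compatible with all but an $\eta$ fraction of the seeds.*
3. *If $j\notin I$, then $\int\psi\,d\mu_I\le1$.*

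*Proof.* (1) We may assume that $|\sigma|=1$. Draw $x$ from $\sigma$ and condition on the value of $x_j+x_{j+L}$. The values of probability less than $M^{-2}$ have total probability at most $1/M$. Given any other value, the window has min-entropy at least $\log(G/M^2)=2\sqrt L\,b$. So, for a uniform seed $i$, the pair $(i,H_i(x))$ is $(\eta^2/4+1/M)$-close to uniform. The average of $\big|M|\sigma^\omega|-1\big|$ over $\Omega$ is therefore at most $\eta^2$, and Markov's inequality applies.

(2) Let $v$ be uniform on $\ker E_i$. Its min-entropy is at least $(L-2)b\ge2\sqrt L\,b$. If $i'$ is not compatible with $i$, then $E_{i'}v=(E_{i'}-E_i)v$ lies in a proper subspace, and so has statistical distance at least $1/2$ from uniform. This can happen for at most an $\eta^2/2$ fraction of the seeds $i'$.

(3) Let $i$ and $i'$ be compatible. Restricting $\mu_I$ to $\{H_i=0\}$ and multiplying by $M$ gives a mixture of uniform distributions on solution spaces for $I\cup\{j\}$. On these spaces $H_{i'}(x)=(E_{i'}-E_i)z(x)$, which is uniform by Lemma 3.4. Hence $\mu_I\{H_i=H_{i'}=0\}=M^{-2}$. Sum over the at most $R^2$ compatible pairs. ∎

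A *rectangle* is a measure of the form $\sigma\otimes\tau$, where, for some $h$, $\sigma$ is a measure on the first $h$ bits of a block and $\tau$ is a measure on the remaining bits. We regard $\sigma$ and $\tau$ as measures on blocks by filling the other positions with zeros. Then $\alpha(\sigma\otimes\tau)=\alpha(\sigma)\alpha(\tau)$. By linearity, a block satisfies the check with seed $i$ exactly when $H_i$ takes the same value on its two parts. Define the *defect* of the rectangle by
$$
e(\sigma,\tau)=\alpha(\sigma)|\tau|+|\sigma|\alpha(\tau).
$$

The next lemma says that, up to small errors, planting a seed does not decrease the weight of a rectangle, and that a second seed adds at least as much weight as the first.

**Lemma 3.7.** *Every rectangle $g=\sigma\otimes\tau$ satisfies*
$$
\int\varphi\,dg\ \ge\ (1-4\eta)|g|-G\,e(\sigma,\tau), \tag{3.5}
$$
$$
\int\psi\,dg+|g|\ \ge\ 2(1-7\eta)\int\varphi\,dg-2GM\,e(\sigma,\tau). \tag{3.6}
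$$

*Proof.* Put $p(\omega)=(M/R)|\sigma^\omega||\tau^\omega|$, so that $\int\varphi\,dg=\sum_{\omega\in\Omega} p(\omega)$. We first show that if $\Lambda$ contains all but a $\gamma$ fraction of $\Omega$, then
$$
\sum_{\omega\in\Lambda}p(\omega)\ge(1-\gamma-4\eta)|g|-G\,e(\sigma,\tau). \tag{3.7}
$$
If $\sigma$ or $\tau$ is not spread, then $|g|\le G\,e(\sigma,\tau)$, and the right side is not positive. Otherwise, by Lemma 3.6(1), at least $(1-\gamma-2\eta)RM$ elements of $\Lambda$ satisfy $p(\omega)\ge(1-\eta)^2|g|/(RM)$. This proves (3.7) for every rectangle. Taking $\Lambda=\Omega$ gives (3.5).

We turn to (3.6). If $\sigma$ or $\tau$ is not spread, then $\int\varphi\,dg\le M|g|\le GM\,e(\sigma,\tau)$, and there is nothing to prove. Suppose that both are spread, and let
$$
\Lambda=\{\omega:\ M|\sigma^\omega|\le(1+\eta)|\sigma|\ \text{ and }\ M|\tau^\omega|\le(1+\eta)|\tau|\}.
$$
This set contains all but a $2\eta$ fraction of $\Omega$, and
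$$
\sum_{\omega\in\Lambda}p(\omega)\le(1+\eta)^2|g|. \tag{3.8}
$$

If the seeds of $\omega$ and $\omega'$ are compatible, put
$$
p(\omega,\omega')=(M/R)^2\,|(\sigma^\omega)^{\omega'}|\,|(\tau^\omega)^{\omega'}|,
$$
and otherwise put $p(\omega,\omega')=0$. This function is symmetric, and its sum over $\Omega^2$ is $\int\psi\,dg$.

Fix $\omega$. Apply (3.7) to the rectangle $\sigma^\omega\otimes\tau^\omega$ and to the elements of $\Lambda$ whose seed is compatible with that of $\omega$. By Lemma 3.6(2), we may take $\gamma=3\eta$. Multiplying by $M/R$ gives
$$
\sum_{\omega'\in\Lambda}p(\omega,\omega')\ge(1-7\eta)\,p(\omega)-\frac{GM}R\,e(\sigma^\omega,\tau^\omega).
$$
Add these inequalities, with multiplicity one for $\omega\in\Lambda$ and multiplicity two for $\omega\notin\Lambda$. By symmetry, the left sides add up to the sum of $p(\omega,\omega')$ over the pairs with at least one coordinate in $\Lambda$. This is at most $\int\psi\,dg$. Moreover,
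$$
\sum_\omega e(\sigma^\omega,\tau^\omega)\le\alpha(\sigma)\sum_\omega|\tau^\omega|+\alpha(\tau)\sum_\omega|\sigma^\omega|=R\,e(\sigma,\tau).
$$
Therefore
$$
\int\psi\,dg\ge(1-7\eta)\Big(2\int\varphi\,dg-\sum_{\omega\in\Lambda}p(\omega)\Big)-2GM\,e(\sigma,\tau).
$$
Now (3.6) follows from (3.8) and the inequality $(1-7\eta)(1+\eta)^2\le1$. ∎

To apply Lemma 3.7 we cut a network into rectangles. A cut at a fixed level would only handle networks with about $2^{N/2}$ edges. Letting the cut depend on the path raises this to nearly $2^N$, which is what gives the sharp constant in (1.2).

**Lemma 3.8.** *Let $\Theta>1$. Let $g$ be a measure on blocks with $|g|\le1$ and $\alpha(g)\le2^{-N}$, computed by a network with at most $2^N/\Theta^2$ edges. Then $g=g_0+\sum_v\sigma_v\otimes\tau_v$, where $g_0$ is a measure with $|g_0|\le1/\Theta$, and the $\sigma_v\otimes\tau_v$ are rectangles with $\sum_ve(\sigma_v,\tau_v)\le2/\Theta$.*

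*Proof.* We may assume that $g\neq0$, so that $\Theta^2\le2^N$. Process the vertices in topological order, marking some of them. Let $\sigma_v$ assign to each string the total weight of the paths with that label from the source to $v$ on which every vertex before $v$ is unmarked. Mark $v$ if $|\sigma_v|\ge\Theta\alpha(\sigma_v)$. The source is not marked, since its measure is a unit point mass. Let $\tau_v$ assign to each string the total weight of all paths with that label from $v$ to the sink.

Splitting each path at its first marked vertex gives
$$
g=g_0+\sum_{v\text{ marked}}\sigma_v\otimes\tau_v .
$$
Here $g_0=0$ if the sink is marked, and $g_0=\sigma_{\mathrm{sink}}$ otherwise. In both cases $|g_0|\le\Theta\alpha(g)\le1/\Theta$.

By the marking rule, $\sum_{v\text{ marked}}\alpha(\sigma_v)|\tau_v|\le|g|/\Theta\le1/\Theta$. For the other half of the defect, let $v$ be marked. The measure $\sigma_v$ is a sum of at most $\operatorname{indeg}(v)$ terms. Each term $\sigma'$ is obtained from the measure of an unmarked predecessor by scaling it and appending a fixed label. These operations multiply the total mass and $\alpha$ by the same factor, so $|\sigma'|\le\Theta\alpha(\sigma')\le\Theta\alpha(\sigma_v)$. Since $\sigma_v\otimes\tau_v\le g$, we obtain
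$$
|\sigma_v|\,\alpha(\tau_v)\le\Theta\operatorname{indeg}(v)\,\alpha(\sigma_v)\alpha(\tau_v)\le\Theta\operatorname{indeg}(v)\,2^{-N}.
$$
The sum of the right side over $v$ is at most $1/\Theta$. ∎

For a function $f$ on blocks and $I\subseteq J$, write $f[I]=\int f\,d\mu_I$.

**Lemma 3.9.** *Let $f$ take values in $[0,1]$ and be computed by a network with at most $Kn^3$ edges. Then*

1. $f[J]\ge f[\emptyset]-5u^2\eta$;
2. *if $f[J]=1$, then $f[\emptyset]\ge1-15\cdot2^{u^2}\eta$.*

*Proof.* Let $I\subseteq J$ and $j\in J\setminus I$, and use the preceding notation for this $j$. Let $g=f\mu_I$. Then $|g|=f[I]$, and $\int\varphi\,dg=f[I\cup\{j\}]$ by (3.3). Since $f\le1$, Lemmas 3.4 and 3.6(3) give $\alpha(g)\le2^{-N}$ and $\int\psi\,dg\le1$.

We build a network for $g$ by pairing each vertex of the network for $f$ with the seeds and running sums for the checks in $I$. A new source chooses the seeds, along edges of weight $2^{-n}(M/R)^{|I|}$. Edges that complete a check with a nonzero sum are omitted. The copies of the old sink are joined to a new sink by edges of weight 1. Put $\Theta=GM^2$. By (3.4) and (3.1), the number of edges is at most
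$$
(Kn^3+2)W\le KM^{u+2}\le M^{L+2-8\sqrt L}\le M^{L-9-4\sqrt L}=2^N/\Theta^2 .
$$

Decompose $g$ by Lemma 3.8, and sum (3.5) and (3.6) over the rectangles. Using $\int\varphi\,dg_0\le M/\Theta$ and $1/M\le\eta^4$, we obtain
$$
f[I\cup\{j\}]\ \ge\ f[I]-4\eta-\frac{1+2G}{\Theta}\ \ge\ f[I]-5\eta
$$
and
$$
1+f[I]\ \ge\ 2f[I\cup\{j\}]-14\eta-\frac{2M+4GM}{\Theta}\ \ge\ 2f[I\cup\{j\}]-15\eta .
$$
The second inequality says that $1-f[I]\le2\,(1-f[I\cup\{j\}])+15\eta$. Iterating each inequality over the $u^2$ checks proves the lemma. ∎

### 3.4 From Networks to Decompressors

The transducer of Lemma 3.5 saves at least $u^2-1$ words per block. We now show that a weakly lossless transducer of size $K$ saves at most two.

**Theorem 3.10.** *Assume the parameter conventions of §3.2, including (3.1). Let $S=X_1X_2\cdots$, where the blocks $X_t$ are independent with distribution $\mu$. For every weakly lossless FST $U$ of size at most $K$, with probability 1,*
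$$
\liminf_{m\to\infty}\frac{\mathrm D_U(S\upharpoonright m)}m\ge1-\frac{2b}n .
$$

*Proof.* **Segments.** Replace each arrow of $U$ that prints more than one bit by a chain of edges, each labeled by one bit. The resulting graph $\Gamma$ has at most $K$ vertices and $2K$ edges, with labels in $\{0,1,\lambda\}$. The *cost* of a path is the number of its edges that leave states of $U$, that is, the number of input bits it reads.

The graph has no cycle labeled $\lambda$. Furthermore, if $p$ is reachable from $q$, then different paths from $p$ to $q$ have different labels. Otherwise we could append a return path to both and rotate the resulting closed paths to start at a state of $U$, contradicting weak losslessness.

A *segment* is a path whose label is a block and whose last edge is labeled by a bit. No segment is a proper prefix of another. Running $U$ from a vertex $p$ on fair coin flips therefore shows that
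$$
\sum_{s\text{ a segment from }p}2^{-\operatorname{cost}(s)}\le1. \tag{3.9}
$$
Let $A(x)$ be the matrix whose $(p,q)$ entry is the number of segments from $p$ to $q$ with label $x$, and let $\bar A=\int A\,d\mu$.

**A potential.** Let $Z$ be a strongly connected component of the graph of nonzero entries of $\bar A$. A subscript $Z$ denotes restriction to $Z\times Z$. For arbitrary blocks $x^1,\dots,x^t$, the product $A_Z(x^1)\cdots A_Z(x^t)$ has entries in $\{0,1\}$, by the property of $\Gamma$ just noted. Hence the powers of $\bar A_Z$ are bounded, and its spectral radius is at most 1. Call $Z$ *critical* if the radius equals 1.

For a critical $Z$, the Perron–Frobenius theorem gives a positive column vector $y$ with $\bar A_Zy=y$. Let $\mathcal A$ be the set of rows of all the products $A_Z(x^1)\cdots A_Z(x^t)$, for $t\ge0$ and arbitrary blocks. This is a finite set of 0–1 vectors, closed under right multiplication by every $A_Z(x)$. Scale $y$ so that
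$$
\max_{a\in\mathcal A}ay=1,
$$
and let $\mathcal A^*$ be the set of rows that attain the maximum. The unit vectors belong to $\mathcal A$, so $y_p\le1$ for all $p\in Z$. Define $\Phi(p)=\min\{\lfloor\log(1/y_p)\rfloor,\ n\}$. Then
$$
y_p\le2^{-\Phi(p)}\le2y_p+2^{-n}. \tag{3.10}
$$

Do this for every critical component, and put $\Phi=0$ on the remaining vertices. The *adjusted cost* of a segment $s$ from $p$ to $q$ is $\operatorname{cost}(s)+\Phi(p)-\Phi(q)$. It is always at least $-n$. Call $s$ *cheap* if its adjusted cost is at most $n-b$. Let $A'(x)$ count only the cheap segments, and put $\bar A'=\int A'\,d\mu$.

**Cheap segments are rare in a critical component.** Fix a critical $Z$ and $a\in\mathcal A^*$, and put
$$
f(x)=aA_Z(x)y,\qquad f'(x)=aA'_Z(x)y,\qquad f''=f-f'.
$$
Since $aA_Z(x)\in\mathcal A$, all three functions take values in $[0,1]$. Also, $f[J]=a\bar A_Zy=1$. Thus $f=1$ on the support of $\mu$, which means that $aA_Z(x)\in\mathcal A^*$ for every $x$ in that support.

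Each of the three functions is computed by a small network. Its vertices consist of a vertex of $\Gamma$, a level, and a counter in $\{0,\dots,2n\}$. For each $p$ with $a_p=1$, the source leads to $p$ at level 0 with counter $\Phi(p)$. Below level $n$, the edges follow those of $\Gamma$ and add their cost to the counter, which stops at $2n$. All these edges have weight 1. At level $n$, the vertex $q$ of $\Gamma$ and the counter determine whether the segment is cheap. If $q\in Z$ and the segment is of the kind being counted, an edge of weight $y_q$ leads to the sink. The number of edges is at most $K+2Kn(2n+1)+K(2n+1)\le Kn^3$, so Lemma 3.9 applies.

By (3.10), a cheap segment $s$ from $p\in Z$ to $q\in Z$ satisfies
$$
2^{-n}y_q\le2^{-n-\Phi(q)}\le2^{-b}\,2^{-\Phi(p)}\,2^{-\operatorname{cost}(s)}.
$$
Together with (3.9) and (3.10), this gives
$$
f'[\emptyset]\le\frac1M\sum_pa_p2^{-\Phi(p)}\le\frac{2ay+K2^{-n}}M\le\frac3M .
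$$
Now apply Lemma 3.9(1) to $f''$ and Lemma 3.9(2) to $f$:
$$
a\bar A'_Zy=1-f''[J]\le(1-f[\emptyset])+f'[\emptyset]+5u^2\eta\le\xi,
$$
where $\xi=(15\cdot2^{u^2}+5u^2)\eta+3/M$. Since $\eta=n^{-2}$ and $n\ge b$ is large in terms of $u$, we have $\xi<1/n$.

This bound holds for every $a\in\mathcal A^*$. For each $t$, the vector $a\bar A_Z^t$ is a convex combination of elements of $\mathcal A^*$, so $a\bar A_Z^t\bar A'_Zy\le\xi$. Let $\ell$ be the row vector with $\ell\bar A_Z=\ell$ and $\ell y=1$. Since $\bar A_Z$ is irreducible, the Cesàro means of the vectors $a\bar A_Z^t$ converge to $(ay)\ell=\ell$. Therefore
$$
\ell\bar A'_Zy\le\xi<1/n. \tag{3.11}
$$

**Cheap segments are rare on all long paths.** For $\theta\ge0$, put
$$
B(\theta)=e^{-\theta/n}\big(\bar A+(e^\theta-1)\bar A'\big).
$$
This matrix has the same nonzero positions as $\bar A$, so its spectral radius is the largest of the radii of the matrices $B_Z(\theta)$. If $Z$ is not critical, the radius of $B_Z(\theta)$ is less than 1 for small $\theta$, by continuity. If $Z$ is critical, the radius is a simple eigenvalue. It equals 1 at $\theta=0$, where its derivative is $\ell\bar A'_Zy-1/n$, and this is negative by (3.11). We may thus fix $\theta>0$ for which $B(\theta)$ has spectral radius less than 1.

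Consider the paths from $q_0$ that consist of $t$ segments with labels $X_1,\dots,X_t$. Give such a path the weight $e^{\theta(r-t/n)}$, where $r$ is the number of its cheap segments. By independence, the expected total weight is the sum of row $q_0$ of $B(\theta)^t$, which decreases exponentially in $t$. By Markov's inequality and the Borel–Cantelli lemma, with probability 1, for all large $t$, every such path has fewer than $t/n$ cheap segments.

Assume this event, let $m$ be large, and let $U(\pi)=S\upharpoonright m$. The path of $\pi$ begins with $t=\lfloor m/n\rfloor$ such segments. Their adjusted costs add up to at least $t(n-b)-2n(t/n)$. The potentials telescope, so the same sum is at most $|\pi|+n$. Hence $|\pi|\ge t(n-b-2)-n$, and the theorem follows. ∎

### 3.5 The Trade-off Between Size and Ratio

We can now prove the main theorem.

**Theorem 3.11.** *For every $\varepsilon>0$ there are $\beta>0$ and $k_0$ such that, whenever $k\ge k_0$ and $k\le K\le2^{k^\beta}$,*
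$$
(1-\varepsilon)\frac{\log k}{\log K+\log k}\le\Delta(k,K)\le(1+\varepsilon)\frac{\log k}{\log K}.
$$
*The same bounds hold if weakly lossless decompressors are allowed in place of IL decompressors.*

*Proof.* The upper bound follows from Lemma 3.2 for any $\beta\le\varepsilon/2$, since there $t=(1-o(1))\log K$ and $\log(t+1)\le\beta\log k$.

For the lower bound, fix an integer $u\ge256$ that is large in terms of $\varepsilon$. Let $\beta_0$ be as in §3.2, and take $\beta\le\beta_0/(2u+4)$. Given $k$ and $K$, put
$$
b=\Big\lfloor\frac{\log k}{u+2}\Big\rfloor,\qquad L=\Big\lceil\frac{u+(\log K)/b}{1-8/\sqrt u}\Big\rceil .
$$
Since $L\ge u$, we have $L-8\sqrt L\ge L(1-8/\sqrt u)\ge u+(\log K)/b$. For large $k$ we also have $L\le k^\beta\le2^{\beta_0b}$. So (3.1) holds.

The transducer of Lemma 3.5 has size at most $M^{u+2}\le k$. There are finitely many weakly lossless FSTs of size at most $K$. Hence a single sequence $S$, made of blocks in the support of $\mu$, satisfies the conclusion of Theorem 3.10 for all of them. By Observation 2.1, these include all ILFSTs of size at most $K$. On $S$ the two ratios differ by at least
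$$
\frac{(u^2-3)b}n=\frac{u^2-3}{u+1}\cdot\frac b{Lb}.
$$
For large $k$ we have $\frac{u^2-3}{u+1}\,b\ge(1-O(1/u))\log k$ and $Lb\le(1+O(1/\sqrt u))(\log K+\log k)$, with absolute implied constants. The lower bound follows from the choice of $u$. ∎

**Theorem 3.12.** *For every $\varepsilon>0$ there are $\beta>0$ and $k_0$ such that $\Delta_{\mathrm C}(k,K)$ satisfies both bounds of Theorem 3.11 whenever $k\ge k_0$ and $k\le K\le2^{k^\beta}$.*

*Proof.* The upper bound again follows from Lemma 3.2. For the lower bound, apply Lemma 3.3 with $t=\lceil\log K/\sqrt{\log k}\,\rceil$, taking $K'\ge K$. This gives $\Delta_{\mathrm C}(k,K)\ge\Delta(k,K')-3/t$. As $k\to\infty$, uniformly for $K\ge k$, we have $\log K'=(1+o(1))\log K$ and $3/t=o(\log k/\log K)$. Now apply Theorem 3.11 to $K'$ with $\varepsilon/2$, and halve its $\beta$. ∎

The upper bounds were proved string by string, and the lower bound compares a limit superior in Lemma 3.5 with a limit inferior in Theorem 3.10. Both theorems therefore remain true if limits superior are used in (1.1), as in finite-state strong dimension [1].

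Finally, we record three special cases of Theorems 3.11 and 3.12.

**Corollary 3.13.** *The following hold as $k\to\infty$, both for $\Delta$ and with $\Delta_{\mathrm C}$ in its place.*

1. *If $\log K/\log k\to\infty$ and $\log\log K=o(\log k)$, then $\Delta(k,K)=(1+o(1))\log k/\log K$.*
2. *There is $\beta>0$ such that $\Delta(k,K)=\Theta(\log k/\log K)$ uniformly for $k\le K\le2^{k^\beta}$.*
3. *For fixed $0<\varepsilon<1/2$, the least $K$ with $\Delta(k,K)\le\varepsilon$ lies between $k^{1/\varepsilon-1-o(1)}$ and $k^{1/\varepsilon+o(1)}$.*

The factor $k$ between the two bounds in part 3 arises in Lemma 3.9, where the network is enlarged to keep track of the other checks. We do not know whether it can be removed.

## References

[1] K. B. Athreya, J. M. Hitchcock, J. H. Lutz, and E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. *SIAM Journal on Computing* 37, 2007.

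[2] J. Berstel, D. Perrin, and C. Reutenauer. *Codes and Automata*. Cambridge University Press, 2010.

[3] C. S. Calude, K. Salomaa, and T. Roblot. Finite-state complexity and the size of transducers. arXiv:1008.1667, 2010.

[4] J. J. Dai, J. I. Lathrop, J. H. Lutz, and E. Mayordomo. Finite-state dimension. *Theoretical Computer Science* 310, 2004.

[5] D. Doty and P. Moser. Finite-state dimension and lossy decompressors. arXiv:cs/0609096, 2006.

[6] D. Doty and P. Moser. Feasible depth. arXiv:cs/0701123, 2007.

[7] M. Find, M. Göös, M. Järvisalo, P. Kaski, M. Koivisto, and J. H. Korhonen. Separating OR, SUM, and XOR circuits. arXiv:1304.0513, 2013.

[8] T. Gagie. A nearly tight memory-redundancy trade-off for one-pass compression. arXiv:0708.1877, 2007.

[9] H. Klauck. A strong direct product theorem for disjointness. *Proceedings of STOC*, 2010.

[10] A. Kozachinskiy and A. Shen. Automatic Kolmogorov complexity, normality, and finite-state dimension revisited. *Journal of Computer and System Sciences* 118, 2021.

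[11] H. Leung. Separating exponentially ambiguous finite automata from polynomially ambiguous finite automata. *SIAM Journal on Computing* 27, 1998.

[12] K. Mehlhorn. Some remarks on Boolean sums. *Acta Informatica* 12, 1979.

[13] N. Pippenger. On another Boolean matrix. *Theoretical Computer Science* 11, 1980.

[14] R. Raz, O. Reingold, and S. Vadhan. Extracting all the randomness and reducing the error in Trevisan's extractors. *Journal of Computer and System Sciences* 65, 2002.

[15] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science* 106, 1992.

[16] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. arXiv:1612.02526, 2016.

[17] D. Sheinwald, A. Lempel, and J. Ziv. On encoding and decoding with two-way head machines. *Information and Computation* 116, 1995.

[18] L. Trevisan. Extractors and pseudorandom generators. *Journal of the ACM* 48, 2001.

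[19] J. Ziv and A. Lempel. Compression of individual sequences via variable-rate coding. *IEEE Transactions on Information Theory* 24, 1978.
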